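# Universal Policy Optimization: No-Regret Learning without a Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for policy optimization with adversarial rewards on continuous state spaces assume that the transition model lies in a known class of small capacity. We determine what can be learned without such a class. Call an episodic MDP with finitely many actions *compact* if the operator that maps a next-step value function to the advantages of the actions is compact. We prove that a single polynomial-time policy optimization algorithm has $o(K)$ regret over $K$ episodes on every compact MDP, which includes every MDP with transition densities. Conversely, if an MDP is not compact, every learner can be forced into linear regret, even one that knows the MDP up to an arbitrarily small smooth change of coordinates. More generally, we give an exact formula for the optimal asymptotic regret per episode of an arbitrary MDP known up to the names of its states, and one learner attains it for all MDPs at once. Finally, any algorithm with sublinear regret on a model class can be made no-regret on all compact MDPs at an additive cost of $H\sqrt K$ on that class, where $H$ is the horizon.

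## 1 Introduction

Policy optimization runs a separate online learner at each state. It can therefore compete with all policies on a continuous state space, even when an adversary picks an arbitrary reward function in every episode. The paper *Optimistic Policy Optimization with General Function Approximations* (henceforth OPO) proves such a guarantee for unknown transitions. It assumes a known model class with small eluder dimension and covering number, and it verifies this for kernel and neural models whose eigenvalues decay exponentially.

These conditions are sufficient, but they do not say where learning becomes impossible. Supervised learning needs no model class, since one estimator is consistent for every distribution (Stone, 1977). This is the usual reason to trust kernels and neural networks on problems for which nobody has verified realizability. We ask whether policy optimization has a similar theorem.

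We show that it does, up to a sharp boundary. The boundary is a property of the environment itself, namely compactness of the operator that describes the effect of the actions. On compact MDPs, one algorithm with a kernel or neural critic has no regret. On every other MDP, no algorithm tolerates even a slight smooth uncertainty about the state coordinates. The boundary lies strictly beyond the existence of densities. For example, smooth planar dynamics are learnable when the noise is uniform on a circle, and not learnable when it is uniform on the boundary of a square. With a fixed reward, every MDP is learnable. Thus adversarial rewards, which cost nothing in the bounds of OPO, are an obstruction exactly when compactness fails.

Existing guarantees for adversarial rewards concern tabular or linear models (Even-Dar et al., 2009; Cai et al., 2020; Li & Tsuchiya, 2026), or a given class with bounded decision-estimation coefficient and estimation complexity (Foster et al., 2022; Liu et al., 2025). Work on continuous MDPs with fixed rewards assumes smoothness or kernel structure (Ortner & Ryabko, 2012; Maran et al., 2024; Hu & Simchi-Levi, 2026). The goal of learning whenever learning is possible is due to Hanneke (2021). The closest work, by Blanchard et al. (2023a;b), pursues it for contextual bandits. Their conditions concern the context process, and they compare with each fixed policy separately. We use the standard regret against the best policy in hindsight, and our condition concerns the transitions. To our knowledge, no necessary and sufficient condition was known in this setting. Compactness of conditional expectation operators is a classical assumption in statistics (Breiman & Friedman, 1985), and our lower bounds borrow the idea of randomizing at infinitely many scales from Devroye (1982).

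Like Stone's theorem, our characterization is asymptotic. The explicit bound for our algorithm has a factor exponential in the horizon. Theorem 4.5 shows how to keep the polynomial bounds of OPO whenever its assumptions hold.

### 1.1 Notations

The state space $\mathcal S$ is the torus $\mathbb R^d/\mathbb Z^d$, identified with $[0,1)^d$. Every standard Borel space embeds in it, so the choice matters only where smoothness is mentioned. The action set $\mathcal A$ has size $2\le A<\infty$, and $\langle\cdot,\cdot\rangle$ is the inner product over $\mathcal A$. All functions and kernels are Borel, and all partitions are finite and Borel. We write $\mathcal V$ for the set of functions from $\mathcal S$ to $[0,1]$.

## 2 Preliminaries

### 2.1 Online Reinforcement Learning with Adversarial Rewards

A model $P$ consists of an initial state $s_1$ and kernels $P_h(\cdot\mid s,a)$ for $h<H$. A reward $r$ consists of functions $r_h:\mathcal S\times\mathcal A\to[0,1]$ for $h\le H$. For a Markov policy $\pi$, let $V_h^\pi(\cdot;r)$ be its value function at step $h$, and let $V^\pi(r)=V_1^\pi(s_1;r)$.

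In episode $k$, the adversary chooses $r^k$ and the learner simultaneously chooses a Markov policy $\pi^k$. Both may randomize and depend measurably on earlier episodes, and the adversary may know $P$. The learner observes its trajectory and then the whole function $r^k$. As in OPO,
$$\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^K\big(V^\pi(r^k)-V^{\pi^k}(r^k)\big).$$
A learner has *no regret* on $P$ if $\limsup_K\mathrm{Regret}(K)/K\le0$ almost surely against every adversary. A class is *learnable* if one learner has no regret on each of its members.

### 2.2 Compactness and Renaming

Let $\nu_h$ be the law of $s_h$ under uniformly random actions. Under any policy, the law of $s_h$ is at most $A^{h-1}\nu_h$. Write $P_hV(s,a)=\int V(s')P_h(\mathrm ds'\mid s,a)$ and
$$T_hV(s,a)=P_hV(s,a)-\frac1A\sum_{a'}P_hV(s,a').$$

**Definition 2.1** (Compactness). Step $h<H$ is *compact* if $\{T_hV(\cdot,a):V\in\mathcal V\}$ is totally bounded in $L_1(\nu_h)$ for every $a$. A model is compact if all these steps are.

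The functions are bounded by one, so using $L_2(\nu_h)$ gives the same notion.

**Definition 2.2** (Renaming). A *renaming* is a tuple $\tau=(\tau_1,\dots,\tau_H)$ of Borel injections of $\mathcal S$ into itself. The model $\tau P$ evolves as $P$ does but displays $\tau_h(s_h)$ in place of $s_h$.

The sets $\tau_h(\mathcal S)$ and the inverse maps are Borel by the Lusin–Souslin theorem. States outside these sets are never reached, and $\tau P$ is arbitrary there. Renaming preserves compactness.

## 3 Algorithm

**Framework:** The algorithm works in rounds. In round $b$, it plays one policy $\pi^{(b)}$ for $b^2$ episodes and averages their reward functions into $\bar r^b$. It then collects fresh episodes to evaluate $\pi^{(b)}$ on $\bar r^b$. This order prevents the adversary from fitting the reward to the evaluation data.

**Policy Improvement:** We use the exponential weights update of MDP-E and Politex (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2019),
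$$\pi_h^{(b)}(\cdot\mid s)\propto\exp\Big(\alpha_b\sum_{i<b}i^2Q_h^i(s,\cdot)\Big),\qquad\alpha_b=b^{-5/2}/H.\tag{3.1}$$

**Policy Evaluation:** For each $h<H$, we run $b$ episodes that act uniformly through step $h$ and follow $\pi^{(b)}$ afterwards. Each episode yields an input $s_h$ and, for each action $a$, a label
$$Y_a=\big(A\cdot\mathbf 1\{a_h=a\}-1\big)\cdot\frac1H\sum_{t>h}\bar r_t^b(s_t,a_t).\tag{3.2}$$
As in action-centered bandits (Greenewald et al., 2017), the first factor cancels the part of the value that does not depend on the action. We minimize the mean squared error over a class $\mathcal F_b$ of functions on $\mathcal S$, to accuracy $1/b$, and clamp the result to $[-1,1]$. This gives $f_h^b(\cdot,a)$. We set $f_H^b=0$ and $Q_h^b=\bar r_h^b+Hf_h^b$.

**Implementation:** The algorithm needs no transition model, integration or planning. When $\mathcal F_b$ is a ball in a reproducing kernel Hilbert space (RKHS), each regression is a convex program in $b$ variables. The first $K$ episodes then take time polynomial in $K$, $H$ and $A$, counting evaluations of the kernel and the rewards.

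---

**Algorithm 1** Universal Policy Optimization

1. **For** $b=1,2,\dots$ **do**
2. &emsp;Form $\pi^{(b)}$ by (3.1). *(policy improvement)*
3. &emsp;Play it for $b^2$ episodes and compute $\bar r^b$.
4. &emsp;For each $h<H$, collect $b$ evaluation episodes and fit $f_h^b$ to the labels (3.2). *(policy evaluation)*
5. &emsp;Set $Q_h^b=\bar r_h^b+Hf_h^b$ for every $h$.

---

## 4 Theory

Section 4.1 proves that compactness is sufficient, and Section 4.2 proves that it is necessary. Section 4.3 determines the optimal regret for arbitrary models.

**Theorem 4.1** (Informal Version of Theorems 4.3, 4.6 and 4.11). If $P$ is known only up to renaming, the optimal asymptotic regret per episode is an explicit quantity $\rho(P)$. One learner that knows nothing about $P$ attains it. Moreover, the following are equivalent.

1. The model $P$ is compact.
2. It holds that $\rho(P)=0$.
3. Algorithm 1 has no regret on every renaming of $P$.
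4. Some learner has no regret on all smooth renamings of $P$ sufficiently close to the identity.

### 4.1 Kernel and Neural Function Approximations

The following assumption constrains only the learner's choice of critic.

**Assumption 4.2.** The classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$ have a dense union in $C([0,1]^d)$. There are numbers $R_b=o(b^{1/4})$ such that the functions in $\mathcal F_b$ are bounded by $R_b$, and the Rademacher complexity of $\mathcal F_b$ on any $n$ points is at most $R_b/\sqrt n$.

By standard Rademacher bounds (Bartlett & Mendelson, 2002) and universal approximation (Leshno et al., 1993), two examples are the following.

- **Kernels.** Take the RKHS ball of radius $b^{1/8}$ for a universal kernel bounded by one, such as a Gaussian or Matérn kernel.
- **Neural networks.** Take the two-layer networks $\sum_ju_j\max\{w_j^\top(s,1),0\}$ with $\|w_j\|_2\le(d+1)^{-1/2}$ and $\sum_j|u_j|\le b^{1/8}$.

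Define
$$\delta_b^2=\max_{h,a}\sup_{V\in\mathcal V}\inf_{f\in\mathcal F_b}\|f-T_hV(\cdot,a)\|^2_{L_2(\nu_h)}+\frac{4R_b(R_b+A)}{\sqrt b}+\frac1b.$$

**Theorem 4.3.** Suppose Assumption 4.2 holds. For every model and every adversary, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le CH^2K^{5/6}\log A+HA^H\sum_{b\le(3K)^{1/3}}b^2\delta_b,$$
where $C$ is an absolute constant. If $P$ is compact, then $\delta_b\to0$ and Algorithm 1 has no regret on $P$.

**Lemma 4.4** (Densities). Suppose that, for each $h$, all the measures $P_h(\cdot\mid s,a)$ have densities with respect to a common $\sigma$-finite measure. Then $P$ is compact.

*Proof.* Both statements are proved in Section A. □

The learner need not know the common measure, and the densities need not be bounded or continuous. In particular, the kernel and neural models of OPO are learnable with no condition on eigenvalues, norms, width or depth. One can also have this guarantee without giving up fast rates.

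**Theorem 4.5** (Preserving Rates). Let $\beta(K)=o(K)$ be nondecreasing. Suppose a learner satisfies $\mathrm{Regret}(K)\le\beta(K)$ for all $K$ with probability at least $1-p$, for every $P\in\mathcal P$ and every adversary. Then there is a learner that has no regret on every compact model and that, for every $P\in\mathcal P$ and every adversary, satisfies
$$\mathrm{Regret}(K)\le\beta(K)+H\sqrt K\quad\text{for all }K$$
with probability at least $1-2p$.

*Proof.* The proof is in Section D. □

Apply this to the algorithm of OPO, restarted on doubling intervals. The result keeps the $\widetilde O(\sqrt K)$ regret when the assumed kernel or neural class is correct, and it has no regret on every other compact model.

### 4.2 General Model Classes

A learner that knows $P$ exactly has no regret on it, so a converse must leave something unknown. Very little is enough.

**Theorem 4.6.** Suppose step $h$ of $P$ is not compact. There is $c>0$ such that, for every $q\in\mathbb N$ and $\eta>0$, there are a deterministic reward sequence and a random renaming $\tau$ with the following properties.

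1. Each $\tau_t$ is a $C^\infty$ diffeomorphism within $\eta$ of the identity in the $C^q$ norm. It is the identity unless $2\le t\le h$.
2. Every learner run on $\tau P$ has $\limsup_K\mathrm{Regret}(K)/K\ge c$ almost surely.

This holds even if the learner knows $P$, the law of $\tau$ and all future rewards, and even if its policies may depend on the history within an episode.

Call a class $\mathcal P$ *flexible* if, for each $P\in\mathcal P$, there are $q$ and $\eta>0$ such that $\mathcal P$ contains all renamings of $P$ by $C^\infty$ diffeomorphisms within $\eta$ of the identity in $C^q$.

**Corollary 4.7.** A flexible class is learnable if and only if all its members are compact. In that case Algorithm 1 learns it.

For an example, let $H\ge3$ and let $\zeta$ be a known noise distribution on $\mathcal S$. Let $\mathcal P_\zeta$ consist of the models in which $s_2$ has a smooth density independent of $a_1$, and
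$$s_{h+1}=F_{h,a_h}(s_h)+\xi_h\qquad(h\ge2).$$
Here the $F_{h,a}$ are smooth diffeomorphisms and the $\xi_h\sim\zeta$ are independent.

**Corollary 4.8.** The class $\mathcal P_\zeta$ is learnable if and only if $\widehat\zeta(\ell)=\int e^{2\pi i\ell^\top x}\zeta(\mathrm dx)$ tends to zero as $\ell\to\infty$ in $\mathbb Z^d$.

*Proof.* All three statements are proved in Section B. □

The Fourier coefficients of the uniform measure on a circle tend to zero, although the measure is singular. Those of a point mass do not, and neither do those of the uniform measure on the boundary of an axis-parallel square.

### 4.3 General Transition Models

Let $\mathcal G=(\mathcal G_h)_{h\le H}$ be a tuple of partitions. Let $\mathbf r=(r^1,\dots,r^m)$ be rewards with values in $\{0,1/m,\dots,1\}$. We denote by $\Pi_k(\mathcal G,\mathbf r)$ the finite set of deterministic policies for which $\pi_h(s)$ depends only on the cell of $\mathcal G_h$ that contains $s$ and on the vectors $r_h^1(s,\cdot),\dots,r_h^{k-1}(s,\cdot)$.

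**Definition 4.9** (Residual Regret). Let
$$\rho_m(\mathcal G)=\sup_{\mathbf r}\frac1m\Big[\max_\pi\sum_{k=1}^mV^\pi(r^k)-\sum_{k=1}^m\max_{\pi\in\Pi_k(\mathcal G,\mathbf r)}V^\pi(r^k)\Big].$$
We define $\rho_m=\inf_{\mathcal G}\rho_m(\mathcal G)$ and $\rho(P)=\liminf_m\rho_m$.

Partitions, rewards and policies can be transported through a renaming, so $\rho(\tau P)=\rho(P)$. The next lemma compares $\rho$ with a one-step measure of noncompactness,
$$\kappa_h=\inf_{\mathcal G_h}\ \sup_{\sigma,\,V\in\mathcal V}\ \inf_g\ \mathbb E_\sigma\Big[\max_a|T_hV(s_h,a)-g(s_h,a)|\Big].$$
Here $\sigma$ ranges over deterministic policies, and each $g(\cdot,a)$ is constant on the cells of $\mathcal G_h$ with values in $[-1,1]$.

**Lemma 4.10.** It holds that $\frac14\max_{h<H}\kappa_h\le\rho(P)\le2H\sum_{h<H}\kappa_h$. Moreover, $\rho(P)=0$ if and only if $P$ is compact.

**Theorem 4.11.**

1. There is one learner that satisfies $\limsup_K\mathrm{Regret}(K)/K\le\rho(P)$ almost surely, for every $P$ and every adversary. If the reward is the same in all episodes, its regret is $o(K)$ almost surely for every $P$.
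2. For every $P$, there are a reward sequence and a random renaming such that every learner, run on the renamed model and rewards, has $\limsup_K\mathrm{Regret}(K)/K\ge\rho(P)$ almost surely.

*Proof.* Both statements are proved in Section C. □

Thus, in the worst case over names and rewards, knowing everything about the dynamics except the names of the states is asymptotically worth nothing. The learner in part 1 enumerates lookup tables and is not meant to be practical.

## A Proofs for Section 4.1

### A.1 Proof of Theorem 4.3

Let $V_h^b=V_h^{\pi^{(b)}}(\cdot;\bar r^b)/H\in\mathcal V$. Condition on the history before the evaluation episodes of round $b$. The samples for step $h$ are then independent and identically distributed, with
$$s_h\sim\nu_h,\qquad|Y_a|\le A,\qquad\mathbb E[Y_a\mid s_h]=T_hV_{h+1}^b(s_h,a).$$
The squared loss is $2(R_b+A)$-Lipschitz in the prediction. By symmetrization and contraction, the expected excess risk of the fit relative to $\mathcal F_b$ is at most $4R_b(R_b+A)/\sqrt b+1/b$. Clamping only reduces the error, so
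$$\mathbb E\|f_h^b(\cdot,a)-T_hV_{h+1}^b(\cdot,a)\|_{L_2(\nu_h)}^2\le\delta_b^2.$$
Therefore
$$e_b=H\sum_{h<H}A^{h-1}\sum_a\|f_h^b(\cdot,a)-T_hV_{h+1}^b(\cdot,a)\|_{L_1(\nu_h)}$$
lies in $[0,2HA^H]$ and has conditional mean at most $HA^H\delta_b$. By Lemma E.2(a), simultaneously for all $\pi$,
$$V^\pi(\bar r^b)-V^{\pi^{(b)}}(\bar r^b)\le\sum_h\mathbb E_\pi\big\langle Q_h^b(s_h,\cdot),(\pi_h-\pi_h^{(b)})(\cdot\mid s_h)\big\rangle+e_b.\tag{A.1}$$

Suppose $B$ rounds are complete after $K$ episodes, so that $B^3\le3K$. Multiply (A.1) by $b^2$ and sum over $b\le B$. Apply Lemma E.1 at each state and step with $c_b=3Hb^2$. It bounds the sum of the inner products there by $HB^{5/2}(\log A+2)$. The evaluation episodes and the unfinished round contain $O(H(B+1)^2)$ episodes, each with regret at most $H$. Hence, on every sample path,
$$\mathrm{Regret}(K)\le CH^2K^{5/6}\log A+\sum_{b\le(3K)^{1/3}}b^2e_b.$$
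Taking expectations proves the first claim.

Now let $P$ be compact. Take a finite $\varepsilon$-net of $\{T_hV(\cdot,a):V\in\mathcal V\}$ in $L_2(\nu_h)$. Continuous functions are dense in $L_2(\nu_h)$, so for all large $b$ every member of the net is within $\varepsilon$ of $\mathcal F_b$. Thus $\delta_b\to0$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, $\sum_{b\le B}b^2e_b$ differs from the sum of its conditional means by $o(B^3)$ almost surely. This proves the second claim. □

### A.2 Proof of Lemma 4.4

Fix $h$ and $a$, and let $\lambda$ be the common measure. A jointly measurable version $p(s,s')$ of the density lies in $L_1(\nu_h\otimes\lambda)$. It is therefore within $\varepsilon$ of a finite sum $\sum_iu_i(s)v_i(s')$ with integrable factors. For every $V\in\mathcal V$, the function $P_hV(\cdot,a)$ is then within $\varepsilon$ of $\sum_iu_i\int v_iV\,\mathrm d\lambda$ in $L_1(\nu_h)$. These sums form a bounded subset of a finite-dimensional space. So $\{P_hV(\cdot,a)\}$ is totally bounded, and the same follows for $\{T_hV(\cdot,a)\}$. □

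## B Proofs for Section 4.2

### B.1 Proof of Theorem 4.6

A small unknown displacement blurs the learner's policy into a Lipschitz function. Noncompactness supplies advantages that are large but almost uncorrelated with all such functions.

**Step 1: Oscillating advantages.** The measure $\nu_h$ is the average of the laws of $s_h$ under the finitely many fixed action sequences. A set that is totally bounded for each of these laws is totally bounded for their average. Hence, for some sequence $\bar a_1,\dots,\bar a_{h-1}$, the set $\{T_hV\}$ is not totally bounded under the corresponding law. Let $\mu$ be the law of $(s_1,\dots,s_h)$ under this sequence, with marginals $\mu_t$.

Choose $V_n\in\mathcal V$ whose images are uniformly separated in $L_1(\mu_h)^A$. After passing to a subsequence, the images converge weakly in $L_2(\mu_h)^A$. Put
$$W_n=(1+V_n-V_{n+1})/2\in\mathcal V,\qquad X_n=T_hW_n.$$
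Then $X_n\to0$ weakly in $L_2(\mu_h)^A$, and hence in $L_2(\mu)^A$. Its $L_1$ norm is bounded away from zero. Since $\sum_aX_n(s,a)=0$, we have $\max_aX_n\ge\sum_a|X_n|/(2A)$. So there is $c>0$ with
$$\int\max_aX_n(s_h,a)\,\mathrm d\mu\ge c\quad\text{for all }n.\tag{B.1}$$

**Step 2: The renaming.** Let $K_0=0$ and $K_j=j!$ for $j\ge1$. Fix $2\le t\le h$ and $j\ge1$. Lemma E.3(a) and inner regularity give finitely many disjoint compact sets $C_{t,j,i}$ of total $\mu_t$-mass at least $1-1/j$, each of which is a singleton or has mass at most $1/(jK_j)$. Choose smooth functions $\psi_{t,j,i}$ that equal one on $C_{t,j,i}$ and whose supports are disjoint as $i$ varies.

Draw independent *keys* $\theta_{t,j,i}$ uniformly from $[0,1]^d$, and set
$$\tau_t(s)=s+\sum_j\varepsilon_j\sum_i\psi_{t,j,i}(s)\,\theta_{t,j,i}.$$
Choose $\varepsilon_j>0$ so small that, for all values of the keys, the $j$-th term has $C^{q+j}$ norm at most $\eta2^{-j}$ and Lipschitz constant at most $2^{-j-1}$ in the sup metric. Then $\tau_t$ is a $C^\infty$ diffeomorphism within $\eta$ of the identity in $C^q$. The other steps are not renamed.

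**Step 3: The rewards.** A *box of level $j$* is a product $C=\{s_1\}\times C_{2,j,i_2}\times\dots\times C_{h,j,i_h}$. Let $\mathcal L(C)$ be the set of functions from $C$ to $[0,1]$ that are $(2d/\varepsilon_j)$-Lipschitz in each state argument. This set is compact in the sup norm by the Arzelà–Ascoli theorem, so the weak convergence of $X_n$ is uniform over it. Choose $n_j$ such that
$$\sum_{C}\sum_a\sup_{v\in\mathcal L(C)}\Big|\int_CX_{n_j}(s_h,a)\,v\,\mathrm d\mu\Big|\le\frac1j,\tag{B.2}$$
where $C$ runs over the finitely many boxes of level $j$.

In episodes $K_{j-1}<k\le K_j$, the reward is $\mathbf 1\{a=\bar a_t\}$ at each step $t<h$, it is $W_{n_j}(s)$ at step $h+1$, and it is zero at all other steps. The renaming leaves these functions unchanged.

**Step 4: The regret.** We use the filtration $\mathfrak F_k$ and the values $v_k$ of Lemma E.4. A key $\theta_{t,j,i}$ is revealed when the state at step $t$ falls in the support of $\psi_{t,j,i}$. Fix $K_{j-1}<k\le K_j$. Call $C_{t,j,i}$ *spoiled* if it is not a singleton and its key has been revealed. Each episode spoils at most one set of level $j$ per step. So the boxes with no spoiled factor have total $\mu$-mass at least $1-2H/j$.

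With the earlier actions set to $\bar a_1,\dots,\bar a_{h-1}$, define
$$\bar\pi(a\mid s_1,\dots,s_h)=\mathbb E\big[\pi_h^k\big(a\mid\tau_1(s_1),\dots,\tau_h(s_h)\big)\,\big|\,\mathfrak F_k\big].$$
We claim that $\bar\pi(a\mid\cdot)\in\mathcal L(C)$ on every box with no spoiled factor. There is nothing to check for a singleton factor. For another factor, condition on all keys except its own key $\theta$. On that factor $\tau_t(s)=\tau'(s)+\varepsilon_j\theta$, where $\tau'$ is $2$-Lipschitz and $\theta$ is uniform. The laws of $\tau_t(s)$ and $\tau_t(s')$ are thus within $2d\|s-s'\|_\infty/\varepsilon_j$ in total variation, which proves the claim.

Since $|X_{n_j}|\le1$, the claim and (B.2) give
$$\int\langle X_{n_j}(s_h,\cdot),\bar\pi\rangle\,\mathrm d\mu\le(2H+1)/j.$$
By Lemma E.2(c), forcing the learner to play $\bar a_1,\dots,\bar a_{h-1}$ does not decrease its value. Let $\pi^*$ play these actions and then maximize $X_{n_j}$. By (B.1),
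$$V^{\pi^*}(r^k)-\mathbb E[v_k\mid\mathfrak F_k]\ge c-(2H+1)/j.$$
Lemma E.4 now gives, almost surely,
$$\mathrm{Regret}(K_j)\ge(K_j-K_{j-1})\big(c-(2H+1)/j\big)-HK_{j-1}-o(K_j).$$
Since $K_{j-1}/K_j\to0$, the theorem follows. □

### B.2 Proofs of Corollaries 4.7 and 4.8

By Fubini's theorem, Theorem 4.6 gives each learner a fixed renaming on which it fails. Together with Theorem 4.3, this proves Corollary 4.7.

For Corollary 4.8, first suppose $\widehat\zeta(\ell)\to0$. The operator $V\mapsto\int V(\cdot+x)\zeta(\mathrm dx)$ is diagonal in the Fourier basis with eigenvalues $\widehat\zeta(\ell)$, so it is compact on $L_2(\mathcal S)$. Composition with a diffeomorphism is bounded on this space. For $h\ge2$, the measure $\nu_h$ has a bounded density, and $\nu_1$ is a point mass. Every member of $\mathcal P_\zeta$ is therefore compact.

Otherwise, there are distinct nonzero $\ell_n$ with $\inf_n|\widehat\zeta(\ell_n)|>0$. Write $e_\ell(s)=e^{2\pi i\ell^\top s}$. The integral of $|e_{\ell_n}(v)-1|^2$ over $v\in\mathcal S$ is $2$. By dominated convergence, there is a $v$ for which $e_{\ell_n}(v)\not\to1$.

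Take a model in which $s_2$ is uniform, $F_{2,a}$ is translation by $v$ for one action $a$, and $F_{2,a'}$ is the identity for the others. Then
$$T_2e_\ell(\cdot,a)=(1-1/A)\,\widehat\zeta(\ell)\,(e_\ell(v)-1)\,e_\ell.$$
Along a subsequence, these functions are orthogonal with norms bounded away from zero. Each $e_\ell$ is a combination of four members of $\mathcal V$ with coefficients $\pm1,\pm i$, so step $2$ is not compact. Theorem 4.6 with $h=2$ renames only step $2$, which keeps the model in $\mathcal P_\zeta$. So the class is not learnable. □

## C Proofs for Section 4.3

### C.1 Proof of Lemma 4.10

**Upper bound.** Choose each $\mathcal G_h$ so that the supremum defining $\kappa_h$ is less than $\kappa_h+\varepsilon$. Fix $\mathbf r$ and a deterministic best policy $\pi^*$ in hindsight. We construct policies $\pi^k$ by exponential weights at each state, with stepsize $\sqrt{\log A/m}/H$ and gains $r_h^k+Hg_h^k$. Here $g_H^k=0$. For $h<H$, the function $g_h^k$ is constant on cells and approximates $T_hV_{h+1}^{\pi^k}(\cdot;r^k)/H$ within $\kappa_h+\varepsilon$ under $\pi^*$, in the sense defining $\kappa_h$.

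Each $\pi_h^k(\cdot\mid s)$ depends only on the cell of $s$ and the earlier rewards at $s$. Its value is thus an average of values of policies in $\Pi_k(\mathcal G,\mathbf r)$. Lemmas E.1 and E.2(a) give
$$\rho_m(\mathcal G)\le3H^2\sqrt{\log A/m}+2H\sum_{h<H}(\kappa_h+\varepsilon).$$
Let $m\to\infty$ and $\varepsilon\to0$.

**Lower bound.** Fix $\mathcal G$, $h$, a deterministic policy $\sigma$ and $V\in\mathcal V$. Let $\bar q(\cdot,a)$ and $g(\cdot,a)$ be the averages of $P_hV(\cdot,a)$ and $T_hV(\cdot,a)$ over the cells of $\mathcal G_h$, under the law of $s_h$ induced by $\sigma$. Set both to zero on null cells, and put $X=T_hV-g$. Consider the reward
$$r_t(s,a)=\mathbf 1\{a=\sigma_t(s)\}\ \ (t<h),\qquad r_h=(1-\bar q)/2,\qquad r_{h+1}=V/2,$$
which is zero at later steps.

By Lemma E.2(c), a policy that is constant on cells at step $h$ has value at most $h-\frac12$. Following $\sigma$ and then acting greedily gives
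$$h-\tfrac12+\tfrac12\mathbb E_\sigma\max_a(P_hV-\bar q)=h-\tfrac12+\tfrac12\mathbb E_\sigma\max_aX.$$
The equality holds because $P_hV-\bar q-X$ does not depend on $a$ and has mean zero.

Replacing $V$ by $1-V$ negates $X$. Since $\sum_aX=0$, we have $\max_aX+\max_a(-X)\ge\max_a|X|$. So one of the two choices creates a gap of at least $\frac14\mathbb E_\sigma\max_a|X|$.

Round this reward down to multiples of $1/m$ and repeat it $m$ times. Every policy in every $\Pi_k$ is then constant on cells at step $h$, because $r_h$ is. Taking the supremum over $\sigma$ and $V$ gives $\rho_m(\mathcal G)\ge\kappa_h/4-H/m$.

**Compactness.** If step $h$ is compact, approximate the members of a finite net by simple functions. The partition they generate shows that $\kappa_h=0$, since the law of $s_h$ is always at most $A^{h-1}\nu_h$.

Conversely, let $\kappa_h=0$. Under any fixed action sequence, $\{T_hV\}$ then lies within any $\varepsilon$ of a bounded finite-dimensional set, so it is totally bounded. The same follows for $\nu_h$, which is the average over finitely many such sequences. □

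### C.2 Proof of Theorem 4.11, Part 1

An *expert* consists of integers $m,n$ and a table. The table assigns an action to each tuple made of a block index $k\le m$, a step $h$, a dyadic cube of side $2^{-n}$, and $k-1$ vectors in $\{0,1/m,\dots,1\}^{\mathcal A}$. There are finitely many experts for each $(m,n)$. Fix an enumeration of all experts.

The learner works in phases, and phase $j$ has $j$ episodes. An expert splits the phase into $m$ blocks of length $\lfloor j/m\rfloor$, and recommends the uniform policy in the fewer than $m$ leftover episodes. In block $k$, it recommends the policy obtained by applying its table to the cube containing the state and to the average rewards of the earlier blocks at that state, rounded down to multiples of $1/m$.

In phase $j$, the learner runs Exp3.P (Auer et al., 2002) on the first $\lceil\sqrt j\rceil$ experts, using the realized return as the gain. With $N$ arms, $j$ rounds and gains in $[0,H]$, this algorithm has regret $O(H\sqrt{jN\log(N/\delta)})$ with probability $1-\delta$ against adaptive adversaries (Bubeck & Cesa-Bianchi, 2012, Theorem 3.2).

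For the analysis, give every expert the return of an independent trajectory in each episode. The Azuma–Hoeffding inequality replaces these returns by values, with an error of the same order. Take $\delta=j^{-2}$ and apply the Borel–Cantelli lemma. Almost surely, the learner's total value in phase $j$ is at least that of every participating expert minus $o(j)$.

Fix $m$, $\mathcal G$ and $\varepsilon$. By Lemmas E.3(b) and E.2(b), there is an $n$ such that guessing the cell of $\mathcal G_h$ from the dyadic cube changes the value of any policy by at most $\varepsilon$. For large $j$, all experts with parameters $(m,n)$ participate.

Let $\mathbf r$ be the realized sequence of rounded block averages. One of these tables implements a best policy of $\Pi_k(\mathcal G,\mathbf r)$ in every block $k$, up to the error $\varepsilon$. Rounding lowers values by at most $H/m$. So the regret within phase $j$ is at most
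$$j\big(\rho_m(\mathcal G)+H/m+\varepsilon\big)+mH+o(j).$$
Regret is subadditive over phases, and the unfinished phase has $O(\sqrt K)$ episodes. Hence $\limsup_K\mathrm{Regret}(K)/K\le\rho_m+H/m$ for every $m$, which gives the bound $\rho(P)$.

For a fixed reward, Lemmas E.3(b) and E.2(b) show that some expert with $m=1$ is $\varepsilon$-optimal, for every $P$ and $\varepsilon$. This proves the last claim. □

### C.3 Proof of Theorem 4.11, Part 2

Here the rewards themselves can disclose the renaming. We therefore encrypt the states so that each reward discloses only its own values.

**The rewards.** Let $K_0=0$, $K_j=j!$ and $m_j=K_j-K_{j-1}$. Phase $j$ consists of the episodes $K_{j-1}<k\le K_j$. Inductively, choose $\mathcal G_h^j$ to refine $\mathcal G_h^{j-1}$, the dyadic partition of side $2^{-j}$, and the level sets of all earlier rewards at step $h$. By Lemma E.3(a), we may require each cell to be a singleton or to have $\nu_h$-mass at most $1/(jK_j)$. In phase $j$, use a sequence $\mathbf r^j$ that attains $\rho_{m_j}(\mathcal G^j)$ within $1/j$.

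For episode $k$ in phase $j$, let $\mathcal T_h^k$ be the partition generated by $\mathcal G_h^j$ and the step-$h$ rewards of the earlier episodes of that phase. These partitions become finer as $k$ grows, and together they separate points. The deterministic policies that are constant on their cells form $\Pi_{k-K_{j-1}}(\mathcal G^j,\mathbf r^j)$.

**The renaming.** Choose $n_k\ge2$ and label the cells of each $\mathcal T_h^k$ by distinct elements of $\mathbb Z_{n_k}$. For a fixed $h$, let $c_k(s)$ be the label of the cell that contains $s$. For each word $w\in\prod_{i<k}\mathbb Z_{n_i}$, draw an independent uniform key $\theta_h(w)\in\mathbb Z_{n_k}$. Define
$$y_k(s)=c_k(s)+\theta_h\big(c_1(s),\dots,c_{k-1}(s)\big),\qquad\tau_h(s)=\iota\big(y_1(s),y_2(s),\dots\big),$$
where $\iota$ is a fixed Borel isomorphism from $\prod_k\mathbb Z_{n_k}$ onto $\mathcal S$.

The labels can be decrypted one at a time, so $\tau_h$ is injective. The reward $r_h^k$ is a function of $c_{k+1}$ and the action. We define the renamed reward by decrypting the first $k+1$ symbols, assigning zero to unused labels. It depends only on the keys of words of length at most $k$.

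**The regret.** Use $\mathfrak F_k$ and $v_k$ from Lemma E.4, and put
$$\bar\pi_h(a\mid s)=\mathbb E\big[\pi_h^k(a\mid\tau_h(s))\,\big|\,\mathfrak F_k\big].$$
The value of a policy is linear in each of its $H$ components, and the keys of different steps are conditionally independent. So $\mathbb E[v_k\mid\mathfrak F_k]=V^{\bar\pi}(r^k)$.

Consider a cell of $\mathcal T_h^k$ that has not been visited at step $h$. All its states share $y_1,\dots,y_k$. For each of them, the later symbols use distinct unrevealed keys and are therefore independent and uniform. Hence $\bar\pi_h$ is constant on this cell. It is also constant on singleton cells.

The remaining cells number fewer than $K_j$, so their total $\nu_h$-mass is at most $1/j$. Make $\bar\pi_h$ constant on them as well, and apply Lemma E.2(b). Since randomization within cells only averages the values of deterministic policies,
$$\mathbb E[v_k\mid\mathfrak F_k]\le\max_{\pi\in\Pi_{k-K_{j-1}}(\mathcal G^j,\mathbf r^j)}V^\pi(r^k)+HA^H/j.$$
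Sum over the phase and apply Lemma E.4. Almost surely,
$$\mathrm{Regret}(K_j)\ge m_j\big(\rho_{m_j}-(1+HA^H)/j\big)-HK_{j-1}-o(K_j).$$
Dividing by $K_j$ completes the proof. □

## D Proof of Theorem 4.5

We use a test followed by a permanent switch, in the spirit of Bubeck & Slivkins (2012).

A *rule* is a finite table that turns a reward $r$ into a policy. The action at $(h,s)$ depends only on $h$, a dyadic cube containing $s$, and $r_h(s,\cdot)$ rounded down to a grid. Enumerate all rules.

If $P$ is compact, then for each $\varepsilon$ some finite set of rules yields an $\varepsilon$-optimal policy for every $r$. Indeed, by Lemma 4.10 we can choose $m$ and $\mathcal G$ with $\rho_m(\mathcal G)+H/m<\varepsilon/2$. Apply Definition 4.9 to $m$ copies of the rounded reward, and replace $\mathcal G$ by dyadic cubes as in Section C.2.

Run the given learner. When it has played $n_j=j^6$ episodes, pause it, and let $\bar r$ be the average reward function of those episodes. Estimate the value on $\bar r$ of each of the first $j$ rules, using $j$ fresh episodes per rule. Let $Z_j$ be the largest estimate minus the learner's average realized return. If
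$$Z_j>\beta(n_j)/n_j+\gamma_j,\qquad\gamma_j=H\sqrt{2\log(8j^3/p)/j},$$
switch permanently to Algorithm 1. Otherwise, resume the learner. From its point of view, the tests are only additional randomness available to the adversary.

Let $Z_j^*$ be the same statistic computed with true values. By the Azuma–Hoeffding inequality and a union bound, $|Z_j-Z_j^*|\le\gamma_j$ except with probability $p/(2j^2)$. Also, $n_jZ_j^*$ is at most the learner's regret on its own episodes.

If $P\in\mathcal P$, then with probability at least $1-2p$ the learner's bound holds and no switch occurs. Among the first $K$ episodes, at most $\sqrt K$ are test episodes. This gives the stated bound.

Now let $P$ be compact. If a switch occurs, Theorem 4.3 applies. Otherwise, the Borel–Cantelli lemma shows that, almost surely, for each $\varepsilon$ and all large $j$, the learner's regret on its first $n_j$ episodes is at most $\beta(n_j)+n_j(2\gamma_j+\varepsilon)$. Since $n_{j+1}/n_j\to1$, the combined learner has no regret. □

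## E Supporting Lemmas

**Lemma E.1** (Exponential Weights). Let $x_b\in\mathbb R^{\mathcal A}$ satisfy $\max_ax_b(a)-\min_ax_b(a)\le c_b$. Let $\alpha_b>0$ be nonincreasing, and let $p_b\propto\exp(\alpha_b\sum_{i<b}x_i)$. Then, for every distribution $p$,
$$\sum_{b\le B}\langle x_b,p-p_b\rangle\le\frac{\log A}{\alpha_B}+\frac18\sum_{b\le B}\alpha_bc_b^2.$$

*Proof.* The potential $\Phi_\alpha(x)=\alpha^{-1}\log(A^{-1}\sum_ae^{\alpha x(a)})$ is nondecreasing in $\alpha$ and is at least $\max_ax(a)-\alpha^{-1}\log A$. By Hoeffding's lemma, adding $x_b$ to $\sum_{i<b}x_i$ increases $\Phi_{\alpha_b}$ by at most $\langle x_b,p_b\rangle+\alpha_bc_b^2/8$. Sum over $b$. □

**Lemma E.2** (Comparing Policies).

(a) With $T_H=0$, it holds that
$$V^\pi(r)-V^{\pi'}(r)=\sum_h\mathbb E_\pi\big\langle\big(r_h+T_hV_{h+1}^{\pi'}(\cdot;r)\big)(s_h,\cdot),(\pi_h-\pi_h')(\cdot\mid s_h)\big\rangle.$$

(b) If $\pi_h$ and $\pi_h'$ agree outside a set of $\nu_h$-mass at most $\varepsilon$ for each $h$, then $|V^\pi(r)-V^{\pi'}(r)|\le HA^H\varepsilon$.

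(c) Suppose $r_t(s,a)=\mathbf 1\{a=\sigma_t(s)\}$ for $t<h$, and the rewards from step $h$ onwards always sum to at most one. Then replacing the first $h-1$ steps of any policy, possibly history dependent, by $\sigma$ does not decrease its value.

*Proof.* Part (a) is the performance difference lemma (Kakade & Langford, 2002), since $P_hV-T_hV$ does not depend on the action.

For (b), couple the two trajectories until they enter an exceptional set. This happens with probability at most $\sum_hA^{h-1}\varepsilon\le A^H\varepsilon$.

For (c), couple the trajectories until the original policy departs from $\sigma$ before step $h$. If it departs, its return is at most $h-1$, while the modified policy always earns at least $h-1$. Otherwise the returns agree. □

**Lemma E.3** (Partitions). Let $\nu$ be a probability measure on $\mathcal S$, let $\mathcal G$ be a partition, and let $\varepsilon>0$.

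(a) Some refinement of $\mathcal G$ consists of singletons and cells of mass at most $\varepsilon$.

(b) For all large $n$, the cell of $\mathcal G$ containing $s$ is a function of the dyadic cube of side $2^{-n}$ containing $s$, outside a set of mass at most $\varepsilon$.

*Proof.* For (a), split off the finitely many atoms of mass at least $\varepsilon/2$. Under the remaining measure, every point has a neighborhood of mass less than $\varepsilon$. By compactness of $\mathcal S$, all sufficiently small cubes also have mass less than $\varepsilon$. Part (b) follows from martingale convergence, since the dyadic cubes generate the Borel sets. □

**Lemma E.4** (Hidden Keys). Fix a model and a deterministic reward sequence, and rename both using countably many independent keys. Suppose $\tau_h(s)$ uses a set of keys determined by $(h,s)$, and the $k$-th renamed reward uses a set determined by $k$. Call a key *revealed* once it has been used for a visited state or an observed reward.

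Let $\mathfrak F_k$ be generated by the seed with which the learner chooses policies, the trajectories before episode $k$ in the original coordinates, and the keys revealed by then. Let $v_k$ be the value of the learner's policy in episode $k$. Then:

1. The policy $\pi^k$ is $\mathfrak F_k$-measurable.
2. Given $\mathfrak F_k$, the unrevealed keys are independent and have their original laws.
3. Almost surely, $\sum_{k\le K}(v_k-\mathbb E[v_k\mid\mathfrak F_k])=o(K)$.

*Proof.* Simulate the interaction in the original coordinates, and draw each key only when it is first used. The simulation has the same law as the interaction and does not read the other keys. This proves the first two claims.

The realized return $G_k$ is $\mathfrak F_{k+1}$-measurable. Its mean given $\mathfrak F_k$ and all the keys is $v_k$. Thus $G_k-\mathbb E[v_k\mid\mathfrak F_k]$ is a bounded martingale difference sequence for $(\mathfrak F_k)$, and $G_k-v_k$ is one for the filtration enlarged by all the keys. Both have partial sums $o(K)$ almost surely. Subtracting proves the third claim. □
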